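\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stability of truncated splitting-based randomized methods\\ for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting method of Zhang and Li converges on every well-posed indefinite least squares problem. Its randomized versions replace each linear solve by an inner loop that starts from zero, and their analysis takes this loop to be exact. We ask whether the iterates at least stay bounded when the loop is cut off. For a fixed number of inner steps they need not. Unless the columns of the positive block are orthogonal, every sufficiently large number of coordinate descent or Kaczmarz--Gauss--Seidel steps gives exponentially growing second moments on some well-posed problem. If the number of steps is instead geometrically distributed, with any mean, both methods are stable on every well-posed problem and keep the contraction factor of the exact splitting. For coordinate descent, the averaged iterates then converge to an explicit Tikhonov solution, and no unconditionally stable stopping law improves the worst-case inner accuracy by more than a constant factor. The greedy sampling variant can diverge almost surely once the splitting factor exceeds $8/9$, and geometric stopping does not repair it.

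\medskip\noindent
\emph{Keywords:} indefinite least squares problem; splitting method; inner iteration; mean-square stability; random stopping; Kaczmarz; coordinate descent.
\end{abstract}

\section{Introduction}

Let $A_1\in\mathbb{R}^{p\times n}$, $A_2\in\mathbb{R}^{q\times n}$, $b_1\in\mathbb{R}^p$ and $b_2\in\mathbb{R}^q$. The indefinite least squares (ILS) problem of \citet{cgs} is
\begin{equation}\label{ils}
\min_{x\in\mathbb{R}^n}(b-Ax)^TJ(b-Ax),\qquad
A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\quad
b=\begin{bmatrix}b_1\\b_2\end{bmatrix},\quad
J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix}.
\end{equation}
Put $M=A_1^TA_1$ and $N=A_2^TA_2$. We call the problem \emph{well posed} if $A^TJA=M-N$ is positive definite, and then write $x_\star$ for its solution. All problems below are well posed and have $n\ge2$.

Dense problems are solved by factorizations \citep{cgs,bhp}. For large ones, relaxation methods were developed by \citet{liu} and \citet{song}. Then \citet{zl} introduced the splitting (SP) iteration
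\begin{equation}\label{sp}
Mx_{k+1}=Nx_k+A^TJb,
\end{equation}
whose convergence factor $\rho$, the spectral radius of $M^{-1}N$, is always less than one. They solved \eqref{sp} by an inner loop that interlaces the randomized Kaczmarz (RK) method \citep{sv} with the randomized Gauss--Seidel (RGS) method \citep{ll}, following an idea of \citet{mnr}. This is the SP-RK-RGS method. Using one index for both updates gives randomized coordinate descent (SP-RCD), and choosing the index greedily from a random sample gives sampling coordinate descent (SP-SCD). More recent work includes double splittings \citep{lm} and inexact block preconditioners \citep{ks}.

\subsection{Motivation and contributions}

The convergence theorems of \citet{zl} hold in the limit of exact inner solves. In a computation the inner loop stops. Since it restarts from zero, its error does not shrink with the outer error, so loops of bounded length cannot be expected to reach $x_\star$. One would still like the iterates to remain bounded. We call a method \emph{stable} on a given matrix $A$ if $\sup_k\E\|x_k\|_2^2<\infty$ for all $b$ and $x_0$, and \emph{unconditionally stable} if this holds for every well-posed problem. Are the truncated methods unconditionally stable, and does the answer depend on how the loop is stopped?

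With conjugate gradients as the inner solver the answer would be yes, because its iterates are $M$-orthogonal projections of the solution. Randomized iterates can overshoot. The usual perturbation argument for inexact iterations \citep[cf.][]{go} gives stability if $\rho(1+\epsilon)<1$, where $\epsilon$ is the relative inner error. With the known rates, this asks for a number of inner steps of order $\|A_1\|_F^2\sigma_{\min}^{-2}(A_1)\log(1/(1-\rho))$. The theory of two-stage methods \citep{nichols,cao} concerns a different iteration, in which the inner loop starts from $x_k$. We know of no earlier answer to the question, and we prove the following.

\begin{enumerate}
\item Long inner loops do not give unconditional stability. For SP-RCD and SP-RK-RGS, every $A_1$ with two non-orthogonal columns and every large fixed length admit an unstable problem with $q=1$. For irreducible $M$ we find the exact exponential rate at which the unstable range of $\rho$ shrinks (Theorem~\ref{thm:fixed}).
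\item SP-RCD is nevertheless stable for all matrices and all lengths if $\rho<\sqrt{6/7}$ (Theorem~\ref{thm:margin}).
\item Random stopping gives unconditional stability, with contraction factor at most $\rho$. Every nonincreasing law works for SP-RCD, and every geometric law works for SP-RK-RGS (Theorems~\ref{thm:rcd} and~\ref{thm:rkrgs}).
\item For SP-RCD, geometric stopping with mean $\tau$ amounts, on average, to Tikhonov regularization with parameter $\|A_1\|_F^2/\tau$. Its inner accuracy is optimal up to a constant among unconditionally stable laws (Theorems~\ref{thm:ridge} and~\ref{thm:opt}).
\item SP-SCD can diverge almost surely for any $\rho>8/9$, and it remains unstable under geometric stopping (Theorem~\ref{thm:scd}).
\end{enumerate}

The positive results are proved in the Frobenius norm of the second moment matrix. In the ordinary mean-square norm the inner loop is expansive, even with geometric stopping. Tracking second moments by a linear operator is a standard device \citep{awl,db}. Inner loops of geometric length were used for variance reduction by \citet{lj}. A link between averaged Kaczmarz iterates and ridge regression was obtained by \citet{egw}, using explicit shrinkage steps.

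\subsection{Outline}

Section~\ref{sec:setup} defines the truncated methods and studies their second moments. Fixed and random inner lengths are treated in Sections~\ref{sec:fixed} and~\ref{sec:random}, and SP-SCD in Section~\ref{sec:scd}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes.

\subsection{Notation}

We write $A_{1(j)}$ for column $j$ of $A_1$, $e_j$ for column $j$ of $I$, and $\|x\|_M=(x^TMx)^{1/2}$. Matrices carry the Frobenius inner product $\ip{\cdot}{\cdot}$. For operators on symmetric matrices, the norm $\|\cdot\|$ and the order $\preceq$ refer to this inner product, and $\cI$ is the identity. Set
\[
W=M/\|A_1\|_F^2,\qquad U=I-W,\qquad \mu=\lambda_{\min}(W).
\]
The eigenvalues $\omega_1,\dots,\omega_n$ of $W$ lie in $(0,1)$. For a symmetric function $h(\omega,\omega')$, the operator $[h]$ multiplies the $(k,l)$ entry of a matrix, in an orthonormal eigenbasis of $W$, by $h(\omega_k,\omega_l)$. We abbreviate $\bar\omega=(\omega+\omega')/2$.

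\section{Truncated splitting methods for the ILS problem}\label{sec:setup}

\subsection{The SP-RK-RGS and SP-RCD methods}

Algorithm~\ref{alg} is the method of \citet[Algorithm~2]{zl} with $L_k$ inner steps at outer step $k$. The lengths $L_k\ge0$ may be deterministic or random. They are independent of one another and of the sampled indices.

\begin{algorithm}[ht]
\caption{Truncated SP-RK-RGS and SP-RCD methods.}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Set $\hat b=Nx_k+A^TJb$, $w=0$ and $z=0$.
\FOR{$t=1,\dots,L_k$}
\STATE Draw $i=i_t$ and $j=j_t$, each from the law $(W_{11},\dots,W_{nn})$. They are independent in SP-RK-RGS and equal in SP-RCD.
\STATE $w\leftarrow w+(\hat b_i-A_{1(i)}^Tw)\,A_{1(i)}/M_{ii}$.
\STATE $z\leftarrow z+A_{1(j)}^T(w-A_1z)\,e_j/M_{jj}$.
\ENDFOR
\STATE Set $x_{k+1}=z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $a_j=M^{1/2}e_j/\sqrt{M_{jj}}$, $P_j=a_ja_j^T$ and $R_j=I-P_j$. These are orthogonal projections with $\E P_j=W$ and $\E R_j=U$. Put $h=M^{-1/2}\hat b$. After $t$ inner steps, $h-M^{-1/2}A_1^Tw=Q_th$ and $h-M^{1/2}z=F_th$, where
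\begin{equation}\label{QF}
Q_t=R_{i_t}Q_{t-1},\qquad F_t=R_{j_t}F_{t-1}+P_{j_t}Q_t,\qquad Q_0=F_0=I.
\end{equation}
For SP-RCD we have $F_t=Q_t$. An inner loop of length $L$ thus applies the random matrix $G=I-F_L$ to $h$. With $y_k=M^{1/2}x_k$, the outer iteration reads
\begin{equation}\label{outer}
y_{k+1}=G_k(By_k+c),\qquad B=M^{-1/2}NM^{-1/2},\qquad c=M^{-1/2}A^TJb,
\end{equation}
where the $G_k$ are independent and $\|B\|_2=\rho$. Taking expectations in \eqref{QF} gives $\E F_L=\phi(W)$, with
\begin{equation}\label{phi}
\phi(\omega)=\E(1-\omega)^L\quad\text{(SP-RCD)},\qquad
\phi(\omega)=\E\,(1+L\omega)(1-\omega)^L\quad\text{(SP-RK-RGS)}.
\end{equation}
In both cases $0\le\phi\le1$. For SP-RK-RGS we use only fixed or geometric lengths. As $\|F_t\|_2\le t+1$, all moments below are finite.

\subsection{Second moments}

For a random vector $\xi$ and a random matrix $H$, define
\[
\|\xi\|_*=\|\E\,\xi\xi^T\|_F^{1/2},\qquad \Phi_H(X)=\E\,HXH^T\quad(X=X^T).
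\]

\begin{lemma}\label{lem:norm}
\textup{(a)} $\|\cdot\|_*$ is a norm. It equals $\|\cdot\|_2$ on constant vectors, and $\|\xi\|_*^2\le\E\|\xi\|_2^2\le\sqrt n\,\|\xi\|_*^2$.

\textup{(b)} If $H$ is independent of $\xi$, then $\|H\xi\|_*\le\|\Phi_H\|^{1/2}\|\xi\|_*$. Also $\|\Phi_H\|\le\E\|H\|_2^2$.

\textup{(c)} If $H^T$ has the same law as $H$, then $\Phi_H$ is self-adjoint. Its norm is its largest eigenvalue, which has a positive semidefinite eigenvector.
\end{lemma}

\begin{proof}
The quantity $\|\xi\|_*$ is the supremum of the seminorms $(\E\,\xi^TZ\xi)^{1/2}$ over $Z\succeq0$ with $\|Z\|_F=1$. The inequalities in (a) compare the trace and Frobenius norms. Part (b) follows from $\E\,(H\xi)(H\xi)^T=\Phi_H(\E\,\xi\xi^T)$. For (c), the adjoint of $\Phi_H$ is $\Phi_{H^T}$. Split $X$ into its positive and negative parts $X_\pm$, and let $|X|=X_++X_-$. Since $\Phi_H$ preserves semidefiniteness, $|\ip{X}{\Phi_HX}|\le\ip{|X|}{\Phi_H|X|}$. Moreover $\||X|\|_F=\|X\|_F$.
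\end{proof}

Let $\cP(X)=\E\,P_jXP_j$ and $\cR(X)=\E\,R_jXR_j$, so that $\cR=[1-\omega-\omega']+\cP$.

\begin{lemma}\label{lem:PR}
We have $0\preceq\cP\preceq[\sqrt{\omega\omega'}]$ and $0\preceq\cR\preceq[1-\bar\omega]$.
\end{lemma}

\begin{proof}
The lower bounds hold because $\ip{X}{PXP}=\|PXP\|_F^2$ for any orthogonal projection $P$. Put $Z=W^{1/4}XW^{1/4}$ and $H_j=W^{1/4}e_je_j^TW^{1/4}/\sqrt{W_{jj}}$. Then
\[
\ip{X}{\cP X}=\sum_jW_{jj}(a_j^TXa_j)^2=\sum_j\ip{Z}{H_j}^2 .
\]
The Gram matrix of the $H_j$ has the nonnegative entries $(W^{1/2})_{jk}^2/\sqrt{W_{jj}W_{kk}}$. It fixes the positive vector $(\sqrt{W_{jj}})_j$, so its norm is one. Hence the sum is at most $\|Z\|_F^2=\ip{X}{[\sqrt{\omega\omega'}]X}$. The bound on $\cR$ follows from $\sqrt{\omega\omega'}\le\bar\omega$.
\end{proof}

Solving \eqref{QF} gives
\[
G=\sum_{1\le s\le t\le L}R_{j_L}\cdots R_{j_{t+1}}P_{j_t}P_{i_s}R_{i_{s-1}}\cdots R_{i_1}.
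\]
Transposing $G$ amounts to replacing $(i_t,j_t)$ by $(j_{L+1-t},i_{L+1-t})$, which preserves the law of the indices. Therefore Lemma~\ref{lem:norm}(c) applies to both $\Phi:=\Phi_G$ and $\Psi:=\Phi_{I-G}$. They are related by
\begin{equation}\label{PhiPsi}
\Phi=\cI-[\phi(\omega)+\phi(\omega')]+\Psi,
\end{equation}
and $\Psi=\E\,\cR^L$ for SP-RCD. A subscript $k$ will refer to the length $L_k$.

\begin{lemma}\label{lem:crit}
\textup{(a)} With $y_\star=M^{1/2}x_\star$,
\begin{equation}\label{rec}
\|y_{k+1}-y_\star\|_*\le\rho\,\|\Phi_k\|^{1/2}\|y_k-y_\star\|_*+\|\Psi_k\|^{1/2}\|x_\star\|_M .
\end{equation}
The method is stable if $\rho^2\sup_k\|\Phi_k\|<1$.

Now let all $L_k$ have the same law, and fix $A_1$ and $\rho\in(0,1)$.

\textup{(b)} If $\rho^2\|\Phi\|>1$, the method is unstable for $A_2=\sqrt\rho\,A_1$.

\textup{(c)} Let $f$ be a unit vector and $g=f^TGf$. Take $q=1$, $A_2=\sqrt\rho\,f^TM^{1/2}$, $b_1=A_1M^{-1/2}f$, $b_2=0$ and $x_0=0$. Then $\E\|x_k\|_M^2\ge(\rho^2\E g^2)^k$ for $k\ge1$.
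\end{lemma}

\begin{proof}
By \eqref{outer}, $y_{k+1}-y_\star=G_kB(y_k-y_\star)-(I-G_k)y_\star$. This gives \eqref{rec}. Stability follows because $\|(I-G_k)y_\star\|_*\le(1+\|\Phi_k\|^{1/2})\|y_\star\|_2$.

In (b) take $b=0$. Then $\E\,y_ky_k^T=\rho^{2k}\Phi^k(y_0y_0^T)$, and the matrices $y_0y_0^T$ span the symmetric matrices.

In (c) we have $B=\rho ff^T$ and $c=f$. So $t_k=f^Ty_k$ satisfies
\begin{equation}\label{scalar}
t_{k+1}=g_k(\rho t_k+1),\qquad t_0=0,
\end{equation}
with independent copies $g_k$ of $g$. Since $\E g\ge0$ by \eqref{phi}, we have $\E t_k\ge0$. Thus $\E t_{k+1}^2\ge\E g^2(\rho^2\E t_k^2+1)$, and the claim follows by induction.
\end{proof}

By (a) and (b), the stability threshold for a given $A_1$ and a given law is exactly
\[
\rho_c=\|\Phi\|^{-1/2}.
\]

\section{Inner loops of fixed length}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Consider SP-RCD or SP-RK-RGS with $L_k=L$, and fix $A_1$ of full column rank.
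\begin{enumerate}
\item[\textup{(a)}] If the columns of $A_1$ are orthogonal, the method is stable for every $L$ and every well-posed choice of $A_2$.
\item[\textup{(b)}] Otherwise, for every sufficiently large $L$, there is a well-posed problem with this $A_1$ and $q=1$ on which $\E\|x_k\|_2^2$ grows exponentially from $x_0=0$.
\item[\textup{(c)}] If $M$ is irreducible, then $(1-\rho_c)^{1/L}\to\|\cR\|$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) we have $P_j=e_je_j^T$. So $G$ is diagonal with entries $0$ and $1$, and $\|\Phi\|\le1$.

For (b), choose a connected component of the graph of $M$ with at least two vertices. Let $\mathcal H$ be the span of its vectors $a_j$. This subspace is invariant under every $R_j$, and $W|_{\mathcal H}$ is not a multiple of the identity. Let $\omega$ be the largest eigenvalue of $W|_{\mathcal H}$, with unit eigenvector $f$. Let $\lambda$ be the largest eigenvalue of $\cR$ on symmetric matrices supported on $\mathcal H$. The Rayleigh quotient of $\cR$ at the projection onto $\mathcal H$ is the average eigenvalue of $U|_{\mathcal H}$. Hence
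\begin{equation}\label{gap}
\lambda>1-\omega .
\end{equation}

By Lemma~\ref{lem:norm}(c), $\lambda$ has an eigenvector $Y\succeq0$. We claim that $Y$ is definite on $\mathcal H$. If $x\in\mathcal H\cap\ker Y$, then $0=\lambda x^TYx=\E\,(R_jx)^TY(R_jx)$. So $R_jx$ and $P_jx$ lie in $\ker Y$ for every $j$. If $x\ne0$, it follows that $\ker Y$ contains some $a_j$ of the component. By connectedness it contains all of them, which contradicts $Y\ne0$.

In particular $\ip{ff^T}{Y}>0$. Put $u_t=f^TQ_tf$ and $v_t=f^TF_tf$. As $\cR\succeq0$,
\[
m_t:=\E u_t^2=\ip{ff^T}{\cR^t(ff^T)}=(C+o(1))\lambda^t\qquad\text{for some }C>0 .
\]
For SP-RCD, $\E v_L^2=m_L$. For SP-RK-RGS, averaging $v_L$ over $j_L$ gives $(1-\omega)v_{L-1}+\omega u_L$. Given the first $L-1$ steps, $u_L$ has mean $(1-\omega)u_{L-1}$. Keeping only the conditional variance, we obtain
\[
\E v_L^2\ge\omega^2\,\E\bigl(u_L-(1-\omega)u_{L-1}\bigr)^2=\omega^2\bigl(m_L-(1-\omega)^2m_{L-1}\bigr).
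\]
By \eqref{gap}, in both cases $\E v_L^2\ge2C'\lambda^L$ for some $C'>0$ and all large $L$. Using \eqref{phi} and \eqref{gap} again, $g=1-v_L$ satisfies
\begin{equation}\label{low}
\E g^2\ge1-2(1+L\omega)(1-\omega)^L+2C'\lambda^L\ge1+C'\lambda^L
\end{equation}
for large $L$. Lemma~\ref{lem:crit}(c), with $\rho$ close to one, proves (b).

In (c) we have $\lambda=\|\cR\|<1$, and $\|\Phi\|\ge\E g^2\ge1+C'\lambda^L$ by \eqref{low}. Conversely, $\|\Phi\|\le1+\|\Psi\|$ by \eqref{PhiPsi}. For SP-RCD, $\|\Psi\|=\lambda^L$. For SP-RK-RGS,
\[
F_L=R_{j_L}\cdots R_{j_1}+\sum_{t=1}^LR_{j_L}\cdots R_{j_{t+1}}P_{j_t}R_{i_t}\cdots R_{i_1}.
\]
Each term is a product of independent projections, $L$ of which are of type $R$. Hence $\|F_L\xi\|_*\le(L+1)\lambda^{L/2}\|\xi\|_*$ for any independent $\xi$. Choosing $\E\,\xi\xi^T$ to be a top eigenvector of $\Psi$ gives $\|\Psi\|\le(L+1)^2\lambda^L$. This proves (c).
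\end{proof}

The next result shows that the instability of SP-RCD is confined to values of $\rho$ near one, uniformly in the dimension and in the conditioning of $A_1$.

\begin{theorem}\label{thm:margin}
For SP-RCD, $\|\Phi\|\le7/6$ for every $A_1$ and every law of $L$. Hence the method is stable for every sequence of lengths if $\rho<\sqrt{6/7}\approx0.926$.
\end{theorem}

\begin{proof}
Since $\Phi$ is linear in the law and vanishes for $L=0$, we may fix $L\ge1$. Let $h(x)=x/(L-(L-1)x)$ on $[0,1]$. This function is convex. It is also operator monotone: for $L\ge2$ it is an increasing affine function of $(L-(L-1)x)^{-1}$. The substitution $x=(1+s/L)^{-1}$ with $s\ge0$ gives
\[
h(x)=\frac1{1+s},\qquad e^{-s}\le x^L\le\frac1{1+s}.
\]
By Lemma~\ref{lem:PR},
\[
\cR^L\preceq h(\cR)\preceq[h(1-\bar\omega)]\preceq\tfrac12[h(1-\omega)+h(1-\omega')].
\]
So \eqref{PhiPsi} bounds the largest eigenvalue of $\Phi$ by
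\[
1+\max_{0\le x\le1}\bigl(h(x)-2x^L\bigr)\le1+\sup_{s\ge0}\Bigl(\frac1{1+s}-2e^{-s}\Bigr).
\]
The supremum is at most $1/6$ if and only if $(5-s)e^s/(1+s)\le12$ on $[0,5]$. The critical points of this function are $2\pm\sqrt3$, and its maximum is $(2-\sqrt3)e^{2+\sqrt3}<11.2$.
\end{proof}

\section{Inner loops of random length}\label{sec:random}

We say that $L$ is \emph{geometric with mean $\tau>0$} if $\Pr(L=t)=(1-\zeta)\zeta^t$ for $t\ge0$, where $\zeta=\tau/(1+\tau)$. To implement this law, one leaves the inner loop with probability $1/(1+\tau)$ before each step. An outer step then costs $O(n^2+\tau p)$ operations on average, if $N$ is stored and $A_1z$ is updated along with $z$. Note that
\begin{equation}\label{geo}
\E(1-\omega)^L=\frac{1-\zeta}{1-\zeta(1-\omega)}=\frac1{1+\tau\omega}.
\end{equation}

\subsection{Unconditional stability of SP-RCD}

\begin{theorem}\label{thm:rcd}
If $\Pr(L=0)\ge\Pr(L=1)\ge\cdots$, then $\|\Phi\|\le1$ for SP-RCD and every $A_1$. Hence SP-RCD is unconditionally stable whenever each $L_k$ has a nonincreasing law.
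\end{theorem}

\begin{proof}
A nonincreasing law is a mixture of uniform laws on sets $\{0,\dots,\ell-1\}$, so it suffices to treat these. Then $\phi(\omega)=(1-(1-\omega)^\ell)/(\ell\omega)$. Let $h(\omega)=2/(2+(\ell-1)\omega)$. We claim that $\phi\le h\le2\phi$ on $[0,1]$.

With $x=1-\omega$, the first inequality is equivalent to $2\sum_{t=1}^{\ell-1}x^t\le(\ell-1)(1+x^\ell)$. This follows from $x^t+x^{\ell-t}\le1+x^\ell$. For the second, $(1-\omega)^\ell(1+\ell\omega)\le1$ gives $\phi(\omega)\ge1/(1+\ell\omega)\ge h(\omega)/2$.

Inversion reverses the operator order, and $h$ is convex. So Lemma~\ref{lem:PR} gives
\[
\Psi=\phi(\cI-\cR)\preceq h(\cI-\cR)\preceq[h(\bar\omega)]\preceq\tfrac12[h(\omega)+h(\omega')]\preceq[\phi(\omega)+\phi(\omega')].
\]
Thus $\Phi\preceq\cI$ by \eqref{PhiPsi}, and Lemmas~\ref{lem:norm}(c) and~\ref{lem:crit}(a) finish the proof.
\end{proof}

\begin{remark}
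A fixed length is safe if SP-RCD returns the arithmetic mean of its first $\ell$ inner iterates, including the initial zero. That mean is a conditional expectation of the uniformly stopped iterate, and conditioning does not increase $\|\cdot\|_*$.
\end{remark}

\subsection{Unconditional stability of SP-RK-RGS}

Here $\Psi$ is no longer a function of $\cR$. For geometric lengths, however, its quadratic form can be computed exactly.

\begin{theorem}\label{thm:rkrgs}
If $L$ is geometric with mean $\tau$, then for SP-RK-RGS and every $A_1$,
\[
\Psi\preceq\Bigl[\frac2{1+\tau\bar\omega}\Bigr]\qquad\text{and}\qquad\|\Phi\|\le1 .
\]
Hence SP-RK-RGS is unconditionally stable whenever each $L_k$ is geometric.
\end{theorem}

\begin{proof}
Fix a symmetric matrix $X$, and define
\[
Y=\sum_{t\ge0}\zeta^t\,\E\,Q_tXQ_t^T,\qquad
C=\sum_{t\ge0}\zeta^t\,\E\,F_tXQ_t^T,\qquad
V=\sum_{t\ge0}\zeta^t\,\E\,F_tXF_t^T,\qquad Z=\cR Y .
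\]
Then $\Psi X=(1-\zeta)V$. From \eqref{QF} and the independence of $i_t$ and $j_t$,
\begin{align}
Y&=X+\zeta Z,\qquad\qquad C=X+\zeta UCU+\zeta WZ,\label{YC}\\
V&=X+\zeta\cR V+\zeta\,\E\bigl(R_jCUP_j+P_jUC^TR_j\bigr)+\zeta\cP Z.\label{V}
\end{align}
Take the inner product of \eqref{V} with $Y$. We use the identities
\[
(\cI-\zeta\cR)Y=X,\qquad \E\,R_jYP_j=UY-Z,\qquad \cP Y=Z-Y+WY+YW,
\]
and obtain
\begin{equation}\label{XV}
\ip XV=\ip XY+2\zeta\ip{(UY-Z)U}{C}+\zeta\|Z\|_F^2-\zeta\ip YZ+2\zeta\ip{Y}{WZ}.
\end{equation}

Work in an eigenbasis of $W$. For the entry $(k,l)$, write $\omega=\omega_k$, $\omega'=\omega_l$ and $\Delta=1-\zeta(1-\omega)(1-\omega')$. By \eqref{YC},
\[
C_{kl}=\frac{X_{kl}+\zeta\omega Z_{kl}}\Delta,\qquad
\zeta\bigl((UY-Z)U\bigr)_{kl}=X_{kl}+\zeta\omega'Z_{kl}-\Delta Y_{kl}.
\]
Substitution in \eqref{XV} yields the identity
\begin{equation}\label{id}
\ip XV=2\sum_{k,l}\frac{(X_{kl}+\zeta\omega Z_{kl})(X_{kl}+\zeta\omega'Z_{kl})}{\Delta}+\zeta\|Z\|_F^2-\|Y\|_F^2 .
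\end{equation}

Each numerator is at most $(X_{kl}+\zeta\bar\omega Z_{kl})^2$. Each denominator satisfies
\[
\Delta\ge1-\zeta(1-\bar\omega)^2=\bigl(1-\zeta(1-\bar\omega)\bigr)+\zeta\bar\omega(1-\bar\omega).
\]
By the Cauchy--Schwarz inequality, each fraction in \eqref{id} is therefore at most
\[
\frac{X_{kl}^2}{1-\zeta(1-\bar\omega)}+\frac{\zeta\bar\omega}{1-\bar\omega}Z_{kl}^2 .
\]
Put $\mathcal U=[1-\bar\omega]$. Since $1+2\bar\omega/(1-\bar\omega)=2/(1-\bar\omega)-1$, we get
\[
\ip XV\le2\ip{X}{(\cI-\zeta\,\mathcal U)^{-1}X}+\zeta\ip{Y}{(2\cR\,\mathcal U^{-1}\cR-\cR^2)Y}-\|Y\|_F^2 .
\]
By Lemma~\ref{lem:PR}, $0\preceq\cR\preceq\mathcal U$, and so $\cR\,\mathcal U^{-1}\cR\preceq\cR$. Also $2\cR-\cR^2\preceq\cI$. The last two terms therefore have a nonpositive sum. Multiplying by $1-\zeta$ and using \eqref{geo} proves the bound on $\Psi$.

Finally, convexity, \eqref{phi} and \eqref{geo} give
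\[
\frac2{1+\tau\bar\omega}\le\frac1{1+\tau\omega}+\frac1{1+\tau\omega'}\le\phi(\omega)+\phi(\omega').
\]
Thus $\Phi\preceq\cI$ by \eqref{PhiPsi}, and Lemmas~\ref{lem:norm}(c) and~\ref{lem:crit}(a) apply.
\end{proof}

\begin{corollary}\label{cor}
Let $L_k$ be geometric with arbitrary mean $\tau_k$. For both SP-RCD and SP-RK-RGS,
\[
\|M^{1/2}(x_k-x_\star)\|_*\le\rho^k\|x_0-x_\star\|_M+\|x_\star\|_M\sum_{l=0}^{k-1}\rho^{k-1-l}\sqrt{\frac2{1+\tau_l\mu}} .
\]
In particular, $x_k\to x_\star$ in mean square whenever $\tau_k\to\infty$.
\end{corollary}

\begin{proof}
For SP-RCD, $\|\Psi_k\|\le\E(1-\mu)^{L_k}=1/(1+\tau_k\mu)$ by Lemma~\ref{lem:PR}. Combine this and Theorems~\ref{thm:rcd} and~\ref{thm:rkrgs} with \eqref{rec}.
\end{proof}

\begin{remark}
The stability bounds use only $\|B\|_2<1$. They apply to any splitting iteration $Mx_{k+1}=Nx_k+d$ with $M$ positive definite that contracts in the $M$-norm, even if $N$ is not symmetric.
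\end{remark}

\subsection{The limit and the optimality of geometric stopping}

For a constant mean length, both the limit and the sharp contraction factor of SP-RCD can be identified.

\begin{theorem}\label{thm:ridge}
Run SP-RCD with all $L_k$ geometric of mean $\tau$. Put $\gamma=\|A_1\|_F^2/\tau$, and let $\rho_\gamma\le\rho$ be the spectral radius of $(M^2+\gamma M)^{-1/2}N$.
\begin{enumerate}
\item[\textup{(a)}] Two runs $x_k,x_k'$ with the same random choices satisfy $\E\|x_k-x_k'\|_2^2=O(\rho_\gamma^{2k})$. This rate is attained whenever $M$ and $N$ are diagonal.
\item[\textup{(b)}] With $x_\gamma=(A^TJA+\gamma I)^{-1}A^TJb$, we have $\E x_k\to x_\gamma$ and
\[
\E\Bigl\|\frac1k\sum_{l=1}^kx_l-x_\gamma\Bigr\|_2^2=O(1/k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{geo}, $D:=\E G=\tau W(I+\tau W)^{-1}=M(M+\gamma I)^{-1}$. Write $s=\tau\sqrt{\omega\omega'}$ and $\sigma=(1+\tau\omega)(1+\tau\omega')$, so that $\sigma\ge(1+s)^2$. Lemma~\ref{lem:PR} gives
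\[
\Psi=\bigl(\cI+\tau(\cI-\cR)\bigr)^{-1}\preceq\Bigl[\frac1{\sigma-s(1+s)}\Bigr]\preceq\Bigl[\frac{1+s}\sigma\Bigr].
\]
Also $1-\phi(\omega)-\phi(\omega')=(s^2-1)/\sigma$. Hence
\[
\Phi\preceq[s(1+s)/\sigma]\preceq[s/\sqrt\sigma\,],
\]
and the last operator is $X\mapsto D^{1/2}XD^{1/2}$. By Lemma~\ref{lem:norm}(c), $\tilde G=D^{-1/4}GD^{-1/4}$ satisfies $\|\Phi_{\tilde G}\|\le1$. The difference $\delta_k=D^{-1/4}(y_k-y_k')$ obeys $\delta_{k+1}=\tilde G_kD^{1/4}BD^{1/4}\delta_k$, and $\|D^{1/4}BD^{1/4}\|_2=\rho_\gamma$. This proves the bound in (a). If $M$ and $N$ are diagonal, then $G$ is diagonal and $G_{jj}$ is a Bernoulli variable of mean $D_{jj}$. The second moment of coordinate $j$ of $\delta_k$ is then multiplied by $D_{jj}B_{jj}^2$ at each step, and the largest of these factors is $\rho_\gamma^2$.

For (b), we have $\E y_{k+1}=D(B\,\E y_k+c)$ and $\|DB\|_2\le\rho$. So $\E y_k$ converges geometrically to $(D^{-1}-B)^{-1}c=M^{1/2}x_\gamma$. The vectors $\eta_k=y_k-\E y_k$ have bounded second moments, and $\E(\eta_{k+l}\mid y_k)=(DB)^l\eta_k$. Thus $|\E\,\eta_k^T\eta_{k+l}|=O(\rho^l)$ uniformly in $k$, which gives the claim.
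\end{proof}

The worst relative mean-square error of the RCD inner loop in the $M$-norm, for given $\mu$, is $\E(1-\mu)^L$. This is the bound of \citet{ll}, and orthogonal columns attain it. For geometric stopping it equals $1/(1+\tau\mu)$, which decays only polynomially in the cost. Unconditional stability forces this.

\begin{theorem}\label{thm:opt}
Suppose that SP-RCD is unconditionally stable when all $L_k$ have a given law of mean $\tau<\infty$. Then
\[
\E(1-\mu)^L\ge\frac1{528\,(1+\tau\mu)}\qquad\text{for all }\mu\in(0,1/2].
\]
\end{theorem}

\begin{proof}
Let $\theta=2\mu$ and $\nu=\lceil2+4\tau\mu\rceil\le4(1+\tau\mu)$. Let $A_1$ have $\nu$ columns with Gram matrix $(I+\mathbf 1\mathbf 1^T)/2$, where $\mathbf 1$ is the vector of ones. If $\theta<1$, add one orthogonal column, scaled so that the first $\nu$ columns have total probability $\theta$. We work on the first block.

Put $f=\mathbf 1/\sqrt\nu$ and $\beta=(\nu+1)/(2\nu)$. Then $(f^Ta_j)^2=\beta$ for each $j$. The matrix $W$ has eigenvalue $\theta\beta\ge\mu$ on $f$ and eigenvalue $\theta/(2\nu)$ on $f^\perp$. Moreover $\cP(ff^T)=\beta W$ and $\cP(I)=W$. So $\cI-\cR$ preserves the span of the orthonormal pair $ff^T$, $(I-ff^T)/\sqrt{\nu-1}$, where it has the matrix
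\begin{equation}\label{two}
\frac\theta{2\nu}\begin{bmatrix}2\nu\beta(2-\beta)&-\beta\sqrt{\nu-1}\\-\beta\sqrt{\nu-1}&1+\beta\end{bmatrix}.
\end{equation}
Its smaller eigenvalue $\kappa$ lies in $[0,\theta/\nu]$. Let $(v_1,v_2)$ be the corresponding positive unit eigenvector. The first row of \eqref{two} gives $v_1/v_2\ge\sqrt{\nu-1}/(4\nu)$. As $\nu\ge2$, this implies $v_1^2\ge1/(33\nu)$. By Bernoulli's inequality,
\[
\ip{ff^T}{\Psi(ff^T)}\ge v_1^2\,\E(1-\kappa)^L\ge\frac{1-\tau\theta/\nu}{33\nu}\ge\frac1{66\nu}.
\]
By Lemma~\ref{lem:crit}(c), unconditional stability requires
\[
1\ge\E(f^TGf)^2\ge1-2\,\E(1-\mu)^L+\frac1{66\nu}.
\]
Hence $\E(1-\mu)^L\ge1/(132\nu)$, which proves the theorem.
\end{proof}

\section{The truncated SP-SCD method}\label{sec:scd}

The inner loop of SP-SCD also starts from $z=0$. Each step draws a size $\alpha\in\{1,\dots,n\}$ and then an index set of that size. It selects the index $j$ in the set with the largest $|(\hat b-Mz)_j|$, and sets $z\leftarrow z+(\hat b-Mz)_je_j/M_{jj}$. The set is drawn with probability proportional to the resulting $M_{jj}$ in Algorithm~3 of \citet{zl}, and uniformly in their Algorithm~5. They leave the law of $\alpha$ open. We take it to be uniform, and we break ties by the smallest index.

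No step increases the $M$-norm of the inner error, so $\|z\|_M\le2\|M^{-1}\hat b\|_M$. The method is therefore stable for $\rho<1/2$. The next theorem shows that neither Theorem~\ref{thm:margin} nor Theorem~\ref{thm:rcd} extends to it.

\begin{theorem}\label{thm:scd}
Consider either version of SP-SCD, started from $x_0=0$, and let $\rho_0\in(8/9,1)$.
\begin{enumerate}
\item[\textup{(a)}] For each fixed $L\ge2$, there is a problem with $q=1$ and $\rho\le\rho_0$ on which $\|x_k\|_2$ grows exponentially almost surely.
\item[\textup{(b)}] If the $L_k$ have a common law with $\rho_0\Pr(L\ge2)>8/9$, there is a problem with $q=1$ and $\rho\le\rho_0$ on which $\|\E x_k\|_2$ grows exponentially.
\end{enumerate}
In particular, SP-SCD is not unconditionally stable for any geometric law of mean $\tau\ge17$.
\end{theorem}

\begin{proof}
For a unit vector $f\in\mathbb{R}^p$, take $A_2=\sqrt{\rho_0}\,f^TA_1$, $b_1=f$ and $b_2=0$. Then $N\preceq\rho_0M$. With $t_k=f^TA_1x_k$, the inner right-hand side is $(\rho_0t_k+1)A_1^Tf$. The selection rule is invariant under scaling. So \eqref{scalar} holds with $\rho_0$ in place of $\rho$ and with $g=1-f^Tu_L\ge0$, where $u_t=f-A_1z_t$ comes from the inner loop for $\hat b=A_1^Tf$. In this loop $u_0=f$, the residuals are $A_{1(j)}^Tu_t$, and each step projects $u_t$ onto the orthogonal complement of the selected column. Since $t_k\ge\prod_{l<k}\rho_0g_l$ for $k\ge1$, it suffices to arrange $\E\log(\rho_0g)>0$ in (a) and $\rho_0\E g>1$ in (b).

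Fix a small $\epsilon>0$ and an integer $\ell\ge2$. First consider the four columns
\[
c_1=(\sqrt3,-1,0,0)^T,\quad c_2=\tfrac12(\sqrt3,1,\eta,0)^T,\quad
c_3=\Lambda(0,0,2,1)^T,\quad c_4=\Lambda(0,0,1,2)^T,
\]
with $f=e_1$, and suppose that the largest of all residuals is always selected. The first step uses $c_1$ and gives $u_1=(1,\sqrt3,0,0)^T/4$. The second uses $c_2$ and gives
\[
u_2=u_1-\frac{\sqrt3}{2(4+\eta^2)}(\sqrt3,1,\eta,0)^T .
\]
Choose $\eta>0$ so small that $1-f^Tu_2>9/8-\epsilon$. Alternating steps with $c_3$ and $c_4$ leave the first two coordinates unchanged. They never annihilate the last two, since $c_3$ is not parallel to $e_3$ and $c_3^Tc_4\ne0$. These steps do not depend on $\Lambda$, while their residuals are nonzero and proportional to $\Lambda$. So for large $\Lambda$ the first $\ell$ choices are $c_1,c_2,c_3,c_4,c_3,\dots$, each is a strict maximum, and
\begin{equation}\label{over}
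1-f^Tu_t>9/8-\epsilon\qquad(2\le t\le\ell).
\end{equation}
These strict inequalities survive a small change of $f$. We use this to make $c_j^Tf\ne0$ for all four columns.

Now let $A_1$ consist of $n/4$ copies of each $c_j$, with the rows $\delta I_n$ appended, where $0<\delta\le1$. Pad $f$ with zeros. Then $A_1$ has full column rank. For given $n$ and small $\delta$, continuity gives the following. As long as the loop has used copies of the columns in the above order, all copies of the next column have larger absolute residuals than all other columns, and \eqref{over} holds.

A uniform set of size $\alpha$ misses these copies with probability at most $(3/4)^\alpha$. Averaging over $\alpha$ gives at most $3/n$. Weighted sampling increases this by at most a factor $\max_jM_{jj}/\min_jM_{jj}\le\Theta$, where $\Theta$ does not depend on $n$ or $\delta$. Hence
\[
\Pr(g>9/8-\epsilon)\ge\Pr(2\le L\le\ell)-3\Theta\ell/n .
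\]
Part (b) follows by choosing $\epsilon$ small, then $\ell$ large, and then $n$ large. For (a), take $\ell=L$. On every path,
\[
g\ge1-\|u_1\|_2\ge\min_j\frac{(c_j^Tf)^2}{2(\|c_j\|_2^2+1)}>0,
\]
and this bound does not depend on $n$ or $\delta$. So $\E\log(\rho_0g)>0$ for small $\epsilon$ and large $n$, and the strong law of large numbers proves (a). The last assertion follows from $(17/18)^2>8/9$.
\end{proof}

\section{Examples}\label{sec:ex}

The examples concern SP-RCD. All numbers come from closed formulas; no numerical experiments were run.

\subsection{Two columns in Minkowski space}

Let $A_1$ have the columns $(\sqrt{1-s},\pm\sqrt s)^T$, where $0<s<1/2$. Let $f$ be the unit eigenvector of $W$ for the eigenvalue $1-s$. Each $R_j$ equals $r_jr_j^T$, where $(f^Tr_j)^2=s$ and $(r_1^Tr_2)^2=(1-2s)^2$. Consecutive indices differ with probability $1/2$, independently. So for fixed $L\ge1$,
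\begin{equation}\label{ex}
\E g^2=1-2s^L+s^2(1-2s+2s^2)^{L-1}.
\end{equation}
For every $L\ge3$ this exceeds one when $s$ is small. Thus no fixed length $L\ge3$ is unconditionally stable. For $s=1/5$ and $L=4$ we get $\E g^2=1.00937728$, so the problem of Lemma~\ref{lem:crit}(c) is unstable at $\rho=0.996$.

\subsection{Growth with high probability}

In the last example $\E|t_k|$ stays bounded, so the growth comes from rare events. In large problems it is typical over any given number of outer steps. Take the direct sum of $r$ copies of that problem with $s=1/5$ and $\rho=0.9995$, and let $L=10r$. As $r\to\infty$, the numbers of steps spent in any two copies tend to independent Poisson variables of mean $10$. For this law, \eqref{ex} and the value $g=0$ at length zero give
\[
\E g^2\ge1-2e^{-8}+e^{-3.2}/17>1.0017,\qquad \rho^2\E g^2>1.0006 .
\]
For fixed $k$ the variables $t_k$ of the copies are uniformly bounded. By Chebyshev's inequality, their mean square converges in probability to its expectation under the Poisson law. Since $\|x_\star\|_M^2=r/(1-\rho)^2$, for each $k\ge1$,
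\[
\Pr\Bigl(\|x_k\|_M^2\ge1.0006^k(1-\rho)^2\|x_\star\|_M^2\Bigr)\to1\qquad(r\to\infty).
\]

\subsection{Overshoot under geometric stopping}

Take the matrix from the proof of Theorem~\ref{thm:opt} with $\theta=1$, and let $\nu\to\infty$. From \eqref{two} we get $\E\|Q_tf\|_2^2\to\frac13+\frac23\,4^{-t}$, while $\E f^TQ_tf\to2^{-t}$. Hence
\[
\E\|Gf\|_2^2\to\E\bigl(\tfrac43-2^{1-L}+\tfrac23\,4^{-L}\bigr).
\]
For a geometric law of large mean this is close to $4/3$. So the inner loop can expand the ordinary mean-square norm considerably, although by Theorem~\ref{thm:rcd} it never expands $\|\cdot\|_*$.

\section{Concluding remarks}\label{sec:end}

Whether the splitting-based randomized methods keep their unconditional stability under truncation depends on the stopping rule. SP-RCD and SP-RK-RGS lose it with long inner loops of fixed length and keep it with geometric lengths. SP-SCD loses it in both cases. We have not determined the exact value of $\rho$ below which every length is safe. It lies in $[\sqrt{6/7},\,0.996]$ for SP-RCD and in $[1/2,\,8/9]$ for SP-SCD. We also do not know whether Theorem~\ref{thm:rkrgs} extends to all nonincreasing laws. Stopping rules that depend on the inner residual are not covered by our analysis.

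\end{document}
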